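# Sharpe Ratio Bandits: A Correction and a Short Proof of the Regret Bound for UCB-RSSR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized square Sharpe ratio (RSSR), $\mu^2/(L+\sigma^2)$, ranks the arms of a bandit by reward relative to volatility. Khurshid, Abdulla and Ghatak (2024) introduced the algorithm `UCB-RSSR` for this criterion and stated an explicit $\mathcal O(\log n)$ regret bound for bounded positive rewards. That theorem cannot be proved at its stated strength, because it is false. We show that the algorithm can have linear regret and that no policy satisfies the stated bound, even up to a constant factor. We give a short proof of a corrected theorem. The index is kept, except that it is set to $+\infty$ when its denominator is not positive, and its width is scaled to the reward range. The corrected bound holds for all bounded nonnegative rewards, all $L>0$ and all horizons. For rewards in $[0,1]$ and $L\ge24$, it implies the original inequality with its original constants.

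## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly picks one of $K$ arms and sees a reward from that arm alone (Auer et al., 2002). The usual target is the arm of largest mean. An investor also cares about fluctuations, and may prefer the arm of largest Sharpe ratio (SR), the mean divided by the standard deviation.

Khurshid et al. (2024) square this ratio and add a constant $L>0$ to its denominator. Their main result, Theorem 5, is a logarithmic regret bound for an upper confidence bound algorithm called `UCB-RSSR`. Both the algorithm and the bound need correction. Once they are corrected, the regret can be analyzed in a few steps.

### 1.1 Main Technical Challenges

Three features of the index need attention.

- Its exploration bonus depends on the observed moments. Solving for the number of pulls that makes the bonus small therefore gives a random threshold.
- The bonus has a pole and is negative for arms with few pulls. Such arms may never be pulled again.
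- It allows the error in the *squared* mean only the width $\sqrt{2\log t/s}$. On $[0,1]$, the usual quadratic form of Hoeffding's inequality bounds the failure probability only by $1/t$, which is not summable.

### 1.2 Related Work

**On SR bandits:** The only earlier analysis of `UCB-RSSR` known to us is that of its authors. It uses a path-dependent concentration bound for the ratio, a quadratic equation with random coefficients, Jensen's inequality and fourth-moment estimates. We refer throughout to the June 2024 arXiv version. We have not been able to compare the text of the 2025 journal version and make no claim about it. Later work treats other algorithms: a different index for sub-Gaussian rewards (Khurshid et al., 2025), Gaussian Thompson sampling (Shah et al., 2025), and asymptotically optimal nonparametric Thompson sampling (Chang, 2026).

**On general risk criteria:** Zimin et al. (2014) and Cassel et al. (2023) obtain logarithmic regret for broad classes of criteria, using a bonus built from a modulus of continuity. The argument of Zimin et al. is also short, but it concerns a different algorithm. For the RSSR on $[0,1]$, its Lipschitz version puts the worst-case constant $\max\{2/L,1/L^2\}$ in the bonus. Neither result covers the data-dependent bonus of `UCB-RSSR`.

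**On confidence bounds for ratios:** Testing a ratio by clearing its denominator is classical (Fieller, 1954). Budgeted bandits use indices that divide an upper confidence bound by a lower one. Negative denominators are a known problem there (Heyden et al., 2023), and we borrow the remedy of an infinite index (Xia et al., 2017). Our counting of pulls and our change of measure are standard (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020, Chapters 7, 8 and 16). What we add is the reduction of `UCB-RSSR` to these tools, the resulting bound, and the counterexamples.

### 1.3 Contributions and organisation

- Section 2 sets out the model and the original claim.
- Section 3 gives tail bounds for the squared sample mean and the sample variance.
- Section 4 replaces the index by two linear inequalities and derives the corrected regret bound. The complete proof is in Appendices A–C, and its only inputs are the inequalities of Hoeffding and McDiarmid. It needs no random threshold, no fourth moments and no separate burn-in phase.
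- Section 5 shows that the change in the bound and both changes in the algorithm are needed.

## 2 Problem Formulation

There are $K\ge2$ arms. The $j$-th pull of arm $i$ returns $X_{i,j}\in[0,u]$, where $u>0$ is known. All rewards are independent, and those of arm $i$ share a distribution with mean $\mu_i$, variance $\sigma_i^2$ and fourth central moment $\mu_{i,4}$. This includes the supports $[l,u]$, $l>0$, of the original theorem. For fixed $L>0$, put
$$\gamma_i^2=\frac{\mu_i^2}{L+\sigma_i^2},\qquad \gamma_*^2=\max_i\gamma_i^2,\qquad \Delta_i=\gamma_*^2-\gamma_i^2 .$$
For a sample $X_1,\dots,X_s$, write
$$\bar X=\frac1s\sum_jX_j,\qquad \tilde X=\frac1s\sum_jX_j^2,\qquad \bar V=\frac1{s-1}\sum_j(X_j-\bar X)^2,\qquad D=L+\bar V,$$
with $\bar V=0$ when $s=1$.

### 2.1 Regret

Let $s_i(t)$ count the pulls of arm $i$ in the first $t$ steps. The regret is
$$\mathcal R(n)=\sum_i\Delta_i\,\mathbb E[s_i(n)].$$

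### 2.2 Benchmark

The original `UCB-RSSR` first pulls each arm once. This is how the proofs of Khurshid et al. (2024) interpret their pilot fraction $\delta_{\rm P}=1/n$. At step $t+1$ it pulls an arm maximizing
$$\frac{\bar X^2}{D}+\frac{(D+\tilde X+2\epsilon)\,\epsilon}{D\,(D-3\epsilon)},\tag{1}$$
evaluated on that arm's samples with $\epsilon=\sqrt{2\log t/s_i(t)}$. Their Theorem 5 asserts that
$$\mathcal R(n)\le\sum_{i:\Delta_i>0}\max\left\{\frac{18\log n}{L^2},\ \frac{8\log n}{\Delta_i\big(\mu_{i,4}+(L+\sigma_i^2)^2\big)}\right\}+\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i .\tag{2}$$

## 3 Mean and Variance Estimates

We control the numerator and the denominator of the RSSR separately.

**Lemma 1.** *Let $X_1,\dots,X_s$, $s\ge2$, be i.i.d. in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Put $Y=\bar X^2-\mu^2$ and $Z=\sigma^2-\bar V$. For every $r>0$,*
$$\mathbb P(Y\ge r)\le e^{-sr^2},\qquad \mathbb P(Y\le-r)\le e^{-\frac{32}{27}sr^2},\qquad \mathbb P(\pm Z\ge r)\le e^{-2sr^2}.$$

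*Proof.* See Appendix A.

The bound on $Z$ is known (Hou et al., 2023) and is also used by Khurshid et al. (2024). The bounds on $Y$ come from a variant of the calculus proof of Pinsker's inequality. The constant $32/27$ matters because it exceeds $1$, which makes the failure probabilities summable.

## 4 Maximizing SR: `UCB-RSSR`

Given a sample and $\epsilon>0$, let $B$ equal (1) if $D>3\epsilon$, and let $B=+\infty$ otherwise. A regret proof only has to compare $B$ with a fixed level $b$. Either outcome of that comparison yields an inequality that is linear in $\bar X^2$, $\bar V$ and $\epsilon$.

**Theorem 1 (Bound).** *Let the sample lie in $[0,1]$ and put $\theta=1/(1+4L)$. For every real $b\ge0$,*
$$B<b\ \Longrightarrow\ \bar X^2+\epsilon<b\,(D-\epsilon),\tag{3}$$
$$B\ge b\ \Longrightarrow\ \bar X^2+(1+\theta)\epsilon\ge b\,(D-5\epsilon).\tag{4}$$

*Proof.* See Appendix B.

Implication (4) includes the case $B=+\infty$. This is why no burn-in phase has to be analyzed.

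### 4.1 `UCB-RSSR` Algorithm

> **Algorithm 1** (corrected `UCB-RSSR`). **Input:** $K$, $L$, $u$.
>
> 1. Pull each arm once.
> 2. For $t=K,K+1,\dots$, let $B_i(t)$ be the value of $B$ on the samples of arm $i$, with $\epsilon=u^2\sqrt{2\log t/s_i(t)}$. At step $t+1$, pull the lowest-numbered arm maximizing $B_i(t)$.

For rewards in $[0,1]$ we take $u=1$. The only change from the original algorithm is then the value $+\infty$ when $D\le3\epsilon$.

**Theorem 2 (Regret).** *For all $K\ge2$, $L>0$, $n\ge1$ and all reward distributions on $[0,u]$, Algorithm 1 satisfies*
$$\mathcal R(n)\le\sum_{i:\Delta_i>0}\frac{8\,u^4\Lambda^2\log n}{\Delta_i\,(L+\sigma_i^2)^2}+\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i,\tag{5}$$
*where*
$$\Lambda=\frac67+\frac{u^2}{2(u^2+4L)}+3\gamma_*^2\ \le\ 3(1+\gamma_*^2).$$
*In particular, if $u=1$ and $L\ge24$, Algorithm 1 satisfies (2) exactly as written.*

*Proof.* See Appendix C.

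## 5 Necessity of the Corrections

We first show that no change of algorithm can rescue (2).

**Theorem 3 (Every policy).** *For each $0<L\le1/64$ there are two instances, each with two arms, rewards in $[1/2,1]$ and gap in $[2,3]$, with the following property. For every policy, even one that depends on $n$, the regrets $\mathcal R^+$ and $\mathcal R^-$ on these instances satisfy*
$$\liminf_{n\to\infty}\frac{\max\{\mathcal R^+(n),\mathcal R^-(n)\}}{\log n}\ge\frac1{2^{14}L^3}.$$

*Proof.* See Appendix D.

On both instances the right side of (2) is $18L^{-2}\log n+\mathcal O(1)$. So every policy violates (2) when $L=10^{-6}$. Letting $L\to0$ rules out every constant multiple of (2).

We next turn to the index itself.

**Theorem 4 (`UCB-RSSR`).** *Let $K=2$.*

*(a) With $L=7/2$ and constant rewards $1$ and $1/2$, the original algorithm has $\mathcal R(n)=\frac3{14}(n-1)$ for all $n\ge2$.*

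*(b) With the value $+\infty$ but without the factor $u^2$ in $\epsilon$, the regret is $\Omega(n^{0.98})$ on an instance with $L=100$ and rewards in $[10,50]$.*

*(c) With $u=1$, any $L>0$ and constant rewards $1\ge\mu_1>\mu_2>0$, Algorithm 1 has*
$$\liminf_{n\to\infty}\frac{\mathcal R(n)}{\log n}\ge\frac{2(1+\gamma_*^2)^2}{\Delta_2L^2}.$$

*Proof.* See Appendix E.

Parts (a) and (b) show that neither change to the algorithm can be dropped. On the instances of part (c), the coefficient of $\log n$ in (5) is sharp within a factor of $36$. Taking $\mu_1=1$ and $\Delta_2\le4/9$ also shows that Algorithm 1 violates (2) for every $L<1$.

**Remark 1.** Two steps in Appendix E of Khurshid et al. (2024) fail even on $[0,1]$. Positivity of the bonus is derived from the condition $s_i\ge18L^{-2}\log n$, which the algorithm does not enforce for the optimal arm. Also, step (g) replaces a denominator of the form $(\sqrt{a^2+c}-a)^2$, with $a,c>0$, by $c$. Since $c$ is larger, this does not give an upper bound.

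## 6 Conclusion and Future work

The regret theorem for `UCB-RSSR` is false as stated, but its logarithmic rate holds after two small repairs to the algorithm. Clearing denominators at the level $\gamma_*^2$ reduces the proof to tail bounds for the squared mean and the variance.

For Algorithm 1 on $[0,1]$, the original inequality holds when $L\ge24$ and fails when $L<1$. We have not settled the range in between. It would also be useful to find an equally simple index with a smaller dependence on $\gamma_*^2$.

## Appendix A Proof of Lemma 1

Let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. We use two classical results.

- *Hoeffding (1963, Theorem 1).* For i.i.d. variables in $[0,1]$ with mean $\mu\in(0,1)$, the quantity $e^{-s\,\mathrm{kl}(p,\mu)}$ bounds $\mathbb P(\bar X\ge p)$ when $\mu\le p\le1$, and bounds $\mathbb P(\bar X\le p)$ when $0\le p\le\mu$.
- *McDiarmid (1989).* If a function $f$ of $s$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P(f-\mathbb Ef\ge r)\le e^{-2r^2/(sc^2)}$.

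The statistic $\bar V=\frac1{s(s-1)}\sum_{j<k}(X_j-X_k)^2$ has mean $\sigma^2$. Each sample enters $s-1$ terms of the sum, so $c=1/s$. This gives both bounds on $Z$.

For $Y$, assume $0<\mu<1$, since otherwise $Y=0$ almost surely. For $p\in[0,1]$, differentiation in $\mu$ verifies that
$$\mathrm{kl}(p,\mu)=\int_p^\mu\frac{x-p}{x(1-x)}\,dx,\qquad(\mu^2-p^2)^2=\int_p^\mu w(x)\,\frac{x-p}{x(1-x)}\,dx,$$
where $w(x)=4x^2(x+p)(1-x)$. We always have $w(x)\le4x^2(1-x^2)\le1$. For $x\ge p$ we have $w(x)\le8x^3(1-x)\le27/32$. Hence $\mathrm{kl}(p,\mu)\ge(\mu^2-p^2)^2$, with an extra factor $32/27$ on the right when $p\le\mu$.

Apply Hoeffding's inequality with $p^2=\mu^2\pm r$. If this number lies outside $[0,1]$, the corresponding event is empty. ∎

## Appendix B Proof of Theorem 1

If $D\le3\epsilon$, then (3) is vacuous and the right side of (4) is at most $0$. So let $D>3\epsilon$. Since $\tilde X\ge\bar X^2$,
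$$B\ge\frac{\bar X^2}D+\frac{(D+\bar X^2)\epsilon}{D(D-\epsilon)}=\frac{\bar X^2+\epsilon}{D-\epsilon}.$$
This proves (3) and shows that $\epsilon/D\le B$.

The biased sample variance $W=\tilde X-\bar X^2$ is at most $\min\{\bar V,1/4\}$, so $W/D\le W/(L+W)\le\theta$. Therefore
$$(D-3\epsilon)B=\bar X^2+\epsilon+\frac\epsilon D\big(W+2\epsilon-2\bar X^2\big)\le\bar X^2+(1+\theta)\epsilon+2\epsilon B.$$
Thus $(D-5\epsilon)B\le\bar X^2+(1+\theta)\epsilon$, which gives (4) when $D>5\epsilon$. When $D\le5\epsilon$, the right side of (4) is again at most $0$. ∎

## Appendix C Proof of Theorem 2

Dividing the rewards by $u$, and $L$ and $\epsilon$ by $u^2$, preserves the indices, the gaps and (5). So assume $u=1$, in which case $\Lambda=\frac67+\frac\theta2+3\gamma_*^2$. Assume also $n>K$, since otherwise no arm is pulled twice.

Put $b=\gamma_*^2$. Let $Y_{j,s}$ and $Z_{j,s}$ be the errors of Lemma 1 for the first $s$ rewards of arm $j$. For that sample,
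$$\bar X^2-bD=Y_{j,s}+bZ_{j,s}-\Delta_j(L+\sigma_j^2).\tag{6}$$
When $s=1$, both errors lie in $[-1,1]$, while the thresholds $\epsilon$ and $r$ below exceed $1$. The deviation events below are therefore empty for $s=1$.

Fix an optimal arm $*$ and a suboptimal arm $i$. If $i$ is pulled at step $t+1>K$, then $B_*(t)<b$ or $B_i(t)\ge b$. We count the two kinds of pull.

**Pulls with $B_*(t)<b$.** Let $s=s_*(t)\le t-1$ and $\epsilon=\sqrt{2\log t/s}$. By (3) and (6),
$$Y_{*,s}+bZ_{*,s}<-(1+b)\epsilon,$$
so $Y_{*,s}<-\epsilon$ or $Z_{*,s}<-\epsilon$. Apply Lemma 1 and a union bound over $2\le s\le t-1$. The expected number of such steps is at most
$$\sum_{t\ge3}t\,\big(t^{-64/27}+t^{-4}\big)\le\int_2^\infty\big(x^{-37/27}+x^{-3}\big)\,dx=\frac{27}{10}\,2^{-10/27}+\frac18<\frac94 .$$

**Pulls with $B_i(t)\ge b$.** Let $s=s_i(t)$ and $r=\sqrt{\log n/s}$, so that $\epsilon\le\sqrt2\,r$. If $Y_{i,s}\le r$ and $Z_{i,s}\le r$, then (4) and (6) give
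$$\Delta_i(L+\sigma_i^2)\le(1+b)\,r+(1+\theta+5b)\sqrt2\,r\le2\sqrt2\,\Lambda r,$$
where the last step uses $1/\sqrt2\le5/7$. Equivalently,
$$s\le z:=\frac{8\Lambda^2\log n}{\Delta_i^2(L+\sigma_i^2)^2}.$$
Different pulls of arm $i$ have different values of $s\in\{1,\dots,n-1\}$. At most $z$ of these values satisfy $s\le z$. By Lemma 1, the expected number of values with $Y_{i,s}>r$ or $Z_{i,s}>r$ is at most $(n-1)(n^{-1}+n^{-2})<1$.

Adding the initial pull,
$$\mathbb E[s_i(n)]\le1+\frac94+z+1<z+1+\frac{\pi^2}3 .$$
Multiplying by $\Delta_i$ and summing proves (5).

Finally, let $u=1$ and $L\ge24$. Then $\gamma_*^2\le1/24$, so $\Lambda\le\frac67+\frac1{194}+\frac18<0.99$. Also $\mu_{i,4}\le1\le(L+\sigma_i^2)^2/576$. Hence $\Lambda^2\big(\mu_{i,4}+(L+\sigma_i^2)^2\big)\le(L+\sigma_i^2)^2$, and (5) implies (2). ∎

## Appendix D Proof of Theorem 3

Put $p=16L\le1/4$. Let $\nu_q$ give mass $q/2$ to each of $1/2$ and $1$, and mass $1-q$ to $3/4$. Its mean is $3/4$, its variance is $q/16$, and its RSSR is $9/(p+q)$.

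Consider the instances $(\nu_p,\nu^\pm)$, where $\nu^\pm=\nu_{p\pm p^2}$. Arm 1 is optimal in the instance $+$, and arm 2 is optimal in the instance $-$. The gaps are $9/(4\pm2p)\in[2,3]$. From $\log x\le x-1$ we get $\mathrm{kl}(a,c)\le(a-c)^2/(c(1-c))$, so
$$\mathrm{KL}(\nu^+,\nu^-)=\mathrm{kl}(p+p^2,p-p^2)\le\frac{4p^4}{p(1-p)^2}\le8p^3 .$$

We use the Bretagnolle–Huber inequality with the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). For two instances differing only in arm 2, any policy, and any event $A$ determined by the first $n$ steps, they give
$$\mathbb P^+(A)+\mathbb P^-(A^c)\ge\tfrac12\exp\!\big(-\mathbb E^+[s_2(n)]\,\mathrm{KL}(\nu^+,\nu^-)\big).$$

Take $A=\{s_2(n)\ge n/2\}$ and let $M_n=\max\{\mathcal R^+(n),\mathcal R^-(n)\}$. Both gaps are at least $2$. Thus $n\mathbb P^+(A)$, $n\mathbb P^-(A^c)$ and $2\mathbb E^+[s_2(n)]$ are each at most $M_n$, and
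$$4M_n\ge n\,e^{-4p^3M_n}.$$
If $M_n\le c\log n$ for infinitely many $n$, then $4c\log n\ge n^{1-4p^3c}$ for those $n$. This forces $c\ge1/(4p^3)=2^{-14}L^{-3}$. ∎

## Appendix E Proof of Theorem 4

**(a)** Let $\mu_1=1$ and $\mu_2=1/2$, so $\Delta_2=3/14$. For a constant reward $\mu$, expression (1) equals
$$\frac{\mu^2(L-2\epsilon)+(L+2\epsilon)\epsilon}{L(L-3\epsilon)}.$$
For $L=7/2$ and $\mu\le1$ the numerator is positive. So the index is positive when $\epsilon^2<49/36$ and negative when $\epsilon^2>49/36$.

At $t=2$, both arms have $\epsilon=\sqrt{2\log2}\in(L/3,L/2)$. In this range the index decreases with $\mu^2$, so arm 2 is pulled. Suppose that $t\ge3$, $s_1(t)=1$ and $s_2(t)=t-1$. The squared widths of arms 2 and 1 then satisfy
$$\frac{2\log t}{t-1}\le\log3<\frac{49}{36}<2\log t .$$
Arm 2 has a positive index and arm 1 a negative one, so arm 2 is pulled again. By induction, $s_2(n)=n-1$.

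The failure does not depend on our convention for the variance of one sample. With two initial pulls per arm, the width at $t=4$ is again $\sqrt{2\log2}$, and $2\log t/(t-2)<49/36<\log t$ for $t\ge5$.

**(b)** Let arm 1 be uniform on $\{10,50\}$ and let arm 2 always return $12$. With $L=100$, their RSSRs are $1.8$ and $1.44$. The index of arm 2 is always at least $1.44$.

For $n\ge3$, put $k=\lceil(\log n)/50\rceil$. With probability $2^{-k}\ge\frac12n^{-1/50}$, the first $k$ rewards of arm 1 all equal $10$. On this event, whenever $s_1(t)=k$ and $2\le t\le n$, arm 1 has $\epsilon\le10$. Its index is then at most
$$1+\frac{220\cdot10}{100\cdot70}<1.44 .$$
So on this event $s_1(n)\le k$, and therefore $\mathcal R(n)\ge0.18\,n^{-1/50}(n-k)$.

**(c)** The run is deterministic, so Theorem 2 gives $s_2(n)=\mathcal O(\log n)$. Let $t+1\le n$ be the last step at which arm 1 is pulled. Then $t\ge s_1(t)=n-\mathcal O(\log n)$, so $B_1(t)\to\gamma_*^2$ as $n\to\infty$.

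Fix $b>\gamma_*^2$. For large $n$ we have $B_2(t)\le B_1(t)<b$, and (3) gives
$$(1+b)\sqrt{\frac{2\log t}{s_2(t)}}<bL-\mu_2^2 .$$
Since $s_2(n)\ge s_2(t)$ and $\log t/\log n\to1$,
$$\liminf_{n\to\infty}\frac{s_2(n)}{\log n}\ge\frac{2(1+b)^2}{(bL-\mu_2^2)^2}.$$
Let $b\downarrow\gamma_*^2$, use $\gamma_*^2L-\mu_2^2=\Delta_2L$, and multiply by $\Delta_2$. ∎
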